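# Peak Amplitude versus Energy in the Null Control of Single-Input Time-Invariant Linear Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the peak control amplitude needed to steer an ensemble $\dot X=A(s)X+b(s)u$, with one scalar input and $\|A(s)\|\le\beta$, close to the origin in time $T$. For the initial profile $b(s)$, we prove that the minimum amplitude $M$ and the minimum energy $J$ satisfy $M\sim J/\theta_0$ whenever $J$ is large compared with $\beta\log(2+\beta T)+1/T$. The constant $\theta_0\approx3.54$ is determined by $\|\tanh(\theta_0V^2)\|=1$, where $V$ is the Volterra operator. The law is uniform in the system, its dimension, the parameter set and the tolerance. We obtain the corresponding law for every initial profile $P(A(s))b(s)$ with $P$ a polynomial. In the same high-cost regime, the rescaled initial part of the amplitude-optimal control converges to a square wave that depends only on the degree of $P$. For harmonic oscillators with frequencies in $[-\beta,\beta]$ and common initial state $1$, we find the sharp exponential order of the best error as a joint function of amplitude, duration and bandwidth. Unlimited time does not compensate for limited amplitude: the error has a positive floor, equal to $\exp[-(1+o(1))\pi\theta_0M/(2\beta)]$ as $M/\beta\to\infty$.

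## I. Introduction

In magnetic resonance, one radio frequency pulse acts on a continuum of spins whose natural frequencies differ. Two resources limit the pulse. Its energy heats the sample, and its peak amplitude is capped by the hardware. The same two limits arise whenever one open-loop input must work for all values of an uncertain parameter.

For linear ensembles, much more is known about the first resource than about the second. Li [1] expressed the minimum-energy control through the singular system of the input-to-state operator, which for harmonic oscillators consists of prolate spheroidal wave functions. He also posed an amplitude-limited problem for the oscillators, solved it numerically and observed square waves. He left open the description of reachable sets under control constraints. Later work gave controllability criteria for unconstrained inputs [2], [3], and numerical methods for unconstrained and constrained design [4], [5]. On an infinite horizon, minimum-energy approximation over a frequency band goes back to Krein and Nudel'man [6].

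The amplitude-limited problem has no spectral solution formula. We show that, when the cost is high, its value is nevertheless determined by the value of the energy problem. Our setting is a time-invariant ensemble with one real or complex input, steered toward the origin from a profile $P(A(s))b(s)$. For $P=1$ the conclusion is

$$\text{minimum amplitude}=\frac{1+o(1)}{\theta_0}\times\text{minimum energy}.$$

Apart from a bound on $\|A(s)\|$, nothing is assumed about the dynamics. The modes may be damped, oscillatory or unstable, and they may have Jordan blocks. We then use the same method to solve the oscillator problem of [1] to leading exponential order. Time-varying systems, several inputs and general initial profiles are not covered.

The closest earlier results concern polynomials, which correspond to a chain of integrators. The exponential transform of the Markov moment problem [7] was applied to time-optimal control of such chains by Korobov and Sklyar [8]. The dual quantities are Nikolskii constants. For polynomials on circles and spheres, their limits are known to be extremal constants for band-limited functions [9], [10], of the kind studied by Hörmander and Bernhardsson [11]. Our constant belongs to this family, and we compute it by combining the classical exponential transform with Sarason's theorem [12]. The new result is that the same constants govern all single-input systems, uniformly. Its proof assigns a subharmonic weight to an arbitrary control and builds a new control from that weight by Hörmander's $\bar\partial$ estimate [13].

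Section II sets up the two optimization problems and defines the constants. Section III states and proves the exchange theorem and its consequences. Section IV treats the harmonic oscillators. The Appendix solves the model problem from which the constants come.

## II. Basics of Amplitude-Limited Ensemble Control

Consider the ensemble

$$\frac{d}{dt}X(t,s)=A(s)X(t,s)+b(s)u(t),\qquad s\in D,\tag{1}$$

where $X\in\mathbb C^d$, $u\in\mathbb C$, and $\|A(s)\|\le\beta$ in the Euclidean operator norm. The data are measurable on a measure space $D$. Profiles are measured in a fixed norm $L_\nu(D)$, $1\le\nu\le\infty$, and $b\in L_\nu(D)$. The initial profile is

$$X(0,s)=P(A(s))\,b(s),\tag{2}$$

where $P$ is a polynomial of degree $k\ge0$. By linearity we take $P$ monic. By enlarging $\beta$ we assume that its zeros lie in $|z|\le\beta$. Scalar multiples of the profiles (2) are dense in the closure of the reachable subspace.

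Write $\hat u(z)=\int_0^\infty u(t)e^{-zt}dt$, with controls extended by zero. Variation of constants gives

$$X(T,s)=e^{TA(s)}F_u(A(s))\,b(s),\qquad F_u=P+\hat u.\tag{3}$$

**Definition 1.** Given $T>0$ and $\varepsilon\ge0$, a control on $(0,T)$ is *admissible* if $\|X(T,\cdot)\|\le\varepsilon$. The *minimum energy* $J$ and the *minimum amplitude* $M$ are the infima of $\|u\|_2^2$ and $\|u\|_\infty$ over admissible controls.

**Remark 1.** For $\nu=2$, let $(\sigma_j)$ be the singular values of the input-to-state operator. Let $\xi_j$ be the coefficients of $\xi=e^{TA}X(0,\cdot)$ in its left singular vectors. For $0<\varepsilon<\|\xi\|$, a Lagrange multiplier $\lambda>0$ gives

$$J=\sum_j\frac{\sigma_j^2|\xi_j|^2}{(\sigma_j^2+\lambda)^2},\qquad \sum_j\frac{\lambda^2|\xi_j|^2}{(\sigma_j^2+\lambda)^2}=\varepsilon^2 .$$

Thus $J$ is computed from a singular system, as in [1].

### A. The Constants

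Let $(Vf)(x)=\int_0^xf$ on $L_2(0,1)$. Since $V$ is compact with spectrum $\{0\}$, the power series of $\tanh(\theta V^{2k+2})$ defines a compact operator for every $\theta$.

The Volterra operator $V_\ell$ on $L_2(0,\ell)$ is unitarily equivalent to $\ell V$. Hence $\|\tanh(\theta V^{2k+2})\|=\|\tanh V_\ell^{2k+2}\|$ for $\theta=\ell^{2k+2}$. This norm is continuous and nondecreasing in $\theta$. It is unbounded, because the transfer function $\tanh(q^{-2k-2})$ has poles in $\operatorname{Re}q>0$.

**Definition 2.** The number $\theta_k$ is the largest solution of

$$\|\tanh(\theta V^{2k+2})\|=1.\tag{4}$$

Let $f_k$ be a unit vector at which $\mathcal T_k=\tanh(\theta_kV^{2k+2})$ attains its norm, and put

$$S_k=\widehat{\mathcal T_kf_k}\big/\hat f_k,\qquad u_k^*(t)=\operatorname{sgn}\operatorname{Im}S_k(2i\sqrt t).$$

The Appendix shows that $u_k^*$ is independent of the choice of $f_k$. It is a square wave with values $\pm1$ and finitely many switchings in each bounded interval.

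For $k=0$ and $\theta\le4$, the convolution kernel in (4) is an alternating series $\theta x-\theta^3x^5/360+\cdots$ with decreasing terms. It lies between $\theta x(1-\theta^2/360)$ and $\theta x$. The classical value $\|V^2\|^{-1}=3.516\ldots$ therefore gives $3.51<\theta_0<3.66$. A perturbation calculation gives $\theta_0\approx3.54$; no proof below uses this numerical value.

### B. Rates

We convert both costs into frequencies:

$$a_2(u)=\big[(2k+1)\,k!^2\,\|u\|_2^2\big]^{\frac1{2k+1}},\qquad a_\infty(u)=\Big[\frac{\theta_k\|u\|_\infty}{4^kk!}\Big]^{\frac1{k+1}}.\tag{5}$$

Their infima over admissible controls are denoted by $a_J$ and $a_M$. For $k=0$ these are $J$ and $\theta_0M$.

By *scaling with $\rho>0$* we mean the substitution

$$u(t)\mapsto\rho^{-k-1}u(t/\rho),\qquad F_u(z)\mapsto\rho^{-k}F_u(\rho z).\tag{6}$$

It keeps $P$ monic and replaces $(T,\beta,a_p)$ by $(\rho T,\beta/\rho,a_p/\rho)$.

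## III. The Exchange between Amplitude and Energy

Put $\Delta=\beta\log(2+\beta T)+1/T$. The main result says that any control can be replaced by one with almost the same rate in the other norm, without increasing the error of any member of the ensemble.

**Theorem 1.** *For every $k\ge0$ and $\eta>0$ there is $C=C(k,\eta)$ with the following property. Let $\beta,T>0$, and let $P$ be monic of degree $k$ with zeros in $|z|\le\beta$. Let $p,p'\in\{2,\infty\}$ and $u\in L_p(0,T)$. Then there is $\tilde u\in L_{p'}(0,T)$ with*

$$a_{p'}(\tilde u)\le(1+\eta)\,a_p(u)+C\Delta\tag{7}$$

*such that, for every pair $(A,b)$ of any dimension with $\|A\|\le\beta$, the trajectories starting at $P(A)b$ satisfy*

$$|X_{\tilde u}(T)|\le|X_u(T)|.\tag{8}$$

*If $P$ and $u$ are real, $\tilde u$ can be taken real. Consequently, every ensemble (1), (2) with $J<\infty$ satisfies*

$$|a_M-a_J|\le\eta\,a_J+C\Delta.\tag{9}$$

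The proof requires several preliminary results.

### A. Preliminaries

We write $z_-=\max(-\operatorname{Re}z,0)$. Standard facts about Hardy spaces and harmonic measure are used as in [14].

The constants come from a model problem on the half-line. For $U\in L_p(0,\infty)$ put

$$G_U(w)=w^k+\hat U(w),\qquad \mathfrak d(U)=-\limsup_{w\downarrow0}\,w\log|G_U(w)|\ \ge0 .$$

We call $\mathfrak d(U)$ the *depth* of $U$.

**Proposition 1.** *Let $p\in\{2,\infty\}$.*

1. *Every $U\in L_p(0,\infty)$ satisfies $\mathfrak d(U)\le a_p(U)$.*
2. *Given $c,\eta>0$, there are a polynomial $Q$ of degree $k$ and a bounded, compactly supported function $v$ on $[0,\infty)$ such that $H=Q+\hat v$ satisfies $e^{-c/w}H(w)=G_U(w)$ for some $U$ with $a_p(U)\le c+\eta$.*
3. *If $\mathfrak d(U)=a_\infty(U)=1$, then $U=\|U\|_\infty u_k^*$.*

*Proof.* See the Appendix.

A *normalized sequence* is a sequence of triples $(n,T,P)$, with $n$ and $T$ real, such that

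$$T\ge2,\qquad n\le T,\qquad n/\log T\to\infty,$$

and $P$ is monic of degree $k$ with zeros in $|z|\le1$. We suppress the index, and assertions about such a sequence concern all sufficiently late terms. Note that $T^C=e^{o(n)}$ for every fixed $C$.

For controls $u$ with $a_p(u)\le n$, the functions $U_n(t)=n^{-k-1}u(t/n)$ are bounded in $L_p$. A weak-$*$ limit $U$ of a subsequence is called a *blow-up limit*. Along that subsequence,

$$n^{-k}F_u(nw)\to G_U(w)\quad(\operatorname{Re}w>0),\qquad a_p(U)\le\liminf a_p(u)/n.\tag{10}$$

The first lemma turns smallness of $F_u$ into a lower bound on the cost.

**Lemma 1.** *Along a normalized sequence, let $a_p(u)\le n$ and let $U_n\to U$ weak-$*$. Suppose that, for fixed $c,R>0$,*

$$\log|F_u(z)|\le-cn\operatorname{Re}(1/z)+o(n)$$

*uniformly on $|z|=R$, $\operatorname{Re}z>0$. Then $c\le\mathfrak d(U)\le\liminf a_p(u)/n$.*

*Proof.* Consider $\Psi(\zeta)=\zeta^{-2}e^{c\zeta}n^{-k}F_u(n/\zeta)$ on the domain $\{\operatorname{Re}\zeta>1,\ |\zeta|<n/R\}$.

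On the straight part of the boundary, $w=1/\zeta$ satisfies $|w|\le1$ and $\operatorname{Re}w=|\zeta|^{-2}$. Since $|\hat U_n(w)|\le C/\operatorname{Re}w$, we have $|\Psi|\le C'$ there. On the arc, $\log|\Psi|\le o(n)$. The arc has harmonic measure $O(1/n)$ at each fixed $\zeta$.

It follows that $|G_U(1/\zeta)|\le C'\zeta^2e^{-c\zeta}$ for $\zeta>1$, so $\mathfrak d(U)\ge c$. The second inequality follows from Proposition 1(1) and (10). $\square$

For the converse we use the following estimate.

**Theorem 2 (Hörmander [13, Theorem 4.4.2]).** *Let $\varphi$ be subharmonic on $\mathbb C$ and let $\int|f|^2e^{-2\varphi}<\infty$. Then $\bar\partial Y=f$ has a solution with*

$$\int|Y|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-2\varphi},$$

*where the integrals are taken with respect to area.*

**Lemma 2.** *Fix $c>0$ and $R$ with $R^2\ge8(c+1)$. Along a normalized sequence, let $\varphi$ be subharmonic on $\mathbb C$ with $\varphi\le(T-1)z_-$. Suppose that on the annulus $R\le|z|\le2R$,*

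$$\varphi(z)\ge-cn\operatorname{Re}(1/z)\ \ \text{if }\operatorname{Re}z\ge0,\qquad \varphi(z)\ge nz_-/4\ \ \text{if }\operatorname{Re}z\le0.\tag{11}$$

*Then, for $p'\in\{2,\infty\}$ and $\eta>0$, there are a fixed $\delta>0$ and controls $\tilde u$ on $(0,T)$ such that*

$$a_{p'}(\tilde u)\le(c+\eta)n,\qquad\int_{|z|<R}|F_{\tilde u}|^2e^{-2\varphi}\le e^{-\delta n}.\tag{12}$$

*Proof.* Assume $\eta<1$ and put $c_1=c+\eta/3$. By (11), on the annulus $\varphi+c_1n\operatorname{Re}(1/z)$ is at least a fixed positive multiple of $n|\operatorname{Re}z|$. The function $(iz)^{-2k-2}$ is positive on the imaginary axis. Hence, for small fixed $\delta_1,\delta_2>0$,

$$\Phi(z)=\exp\big[-c_1n/z-\delta_1n\,(iz)^{-2k-2}\big]$$

satisfies $|\Phi|\le e^{\varphi-\delta_2n}$ on the annulus.

We first correct $\Phi$ to an entire function. Let $\chi$ be a fixed smooth cutoff, equal to $0$ on $|z|\le R$ and to $1$ on $|z|\ge2R$. Put

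$$K(z)=\frac{1-e^{-z/T}}{z/T},\qquad\text{so that}\qquad|K(z)|\le\frac{CT\,e^{z_-/T}}{1+|z|}.\tag{13}$$

Also $K\to1$ on compact sets. Solve $\bar\partial Y=\Phi K^{-k-4}\bar\partial\chi$ by Theorem 2. Then

$$B=\chi\Phi-K^{k+4}Y$$

is entire, and

$$\int|Y|^2e^{-2\varphi}(1+|z|^2)^{-2}\le Ce^{-2\delta_2n}.\tag{14}$$

On a disc of radius $1/T$, the Cauchy–Pompeiu formula bounds $|Y|$ at the center by $CT\|Y\|_{L_2}+CT^{-1}\sup|\bar\partial Y|$. Using (13), (14) and $\varphi\le(T-1)z_-$, we obtain

$$|K^{k+4}Y|\le e^{-\delta_2n/2}(1+|z|)^{-k-2}e^{(T-1/2)z_-}.\tag{15}$$

Let $e_n(w)=B(nw)-e^{-c_1/w}$. In the right half-plane, each $e_n$ is bounded and is $O(|w|^{-k-2})$ at infinity. On the imaginary axis,

$$\Phi(nw)=e^{-c_1/w}\exp\big(-\delta_1n^{-2k-1}|w|^{-2k-2}\big).$$

So on the axis $e_n\to0$ almost everywhere, and $|e_n|\le C(1+|w|)^{-k-2}$ with a fixed $C$.

Next we attach the model control. Take $H$ and $U$ from Proposition 1(2), with parameter $c_1$ and $a_{p'}(U)\le c_1+\eta/3$.

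For any polynomial $Q$, the function $e^{-c_1/w}Q(w)$ is a polynomial with the same leading term, plus a remainder. The remainder is bounded in the right half-plane and equals $\mathrm{const}/(w+1)+O(|w|^{-2})$. It is therefore the transform of a function in $L_2\cap L_\infty$. By solving a triangular system, choose $Q_n$ of degree less than $k$ so that the polynomial part of $e^{-c_1/w}Q_n$ is $n^{-k}P(nw)-w^k$. Then $Q_n\to0$.

Put $H_n=H+Q_n$. By dominated convergence, $e_nH_n\to0$ in the Hardy spaces $H^1$ and $H^2$. Its inverse transform therefore tends to zero in $L_\infty$ and in $L_2$. Hence

$$B(nw)H_n(w)=n^{-k}P(nw)+\hat W_n(w),\qquad W_n\to U\ \text{ in }L_{p'}.$$

The control $\tilde u(t)=n^{k+1}W_n(nt)$ has the required rate, and $F_{\tilde u}(z)=n^kB(z)H_n(z/n)$.

By (15), this entire function is $O\big((1+|z|)^ke^{Tz_-}\big)$. The Paley–Wiener–Schwartz theorem shows that $\tilde u$ is supported in $[0,T]$. Finally, $B=-K^{k+4}Y$ on $|z|<R$, so (14) gives the integral bound in (12). $\square$

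We also need explicit weights. For $a,T>0$ and $\beta\ge0$, put $\omega_1^2=\beta^2+4a/T$ and

$$h_{a,T,\beta}(z)=-\frac T2\operatorname{Re}\int_z^\infty\bigg(\sqrt{\frac{\zeta^2+\omega_1^2}{\zeta^2+\beta^2}}-1\bigg)d\zeta,\qquad\operatorname{Re}z\ge0,$$

where the root is positive on the positive axis. For $\operatorname{Re}z<0$ put $h(z)=h(-\bar z)+Tz_-$. For $\beta>0$ define

$$N(a,T,\beta)=\int_0^\infty\Big(\frac{a}{x(1+x/T)}-\beta^2\Big)_+^{1/2}dx.\tag{16}$$

This is the WKB action of the prolate spheroidal equation; compare [15].

**Lemma 3.** *The function $h=h_{a,T,\beta}$ has the following properties.*

1. *It is subharmonic on $\mathbb C$, satisfies $h\le Tz_-$, and vanishes at $i\omega$ for $|\omega|\ge\omega_1$.*
2. *For $|z|\ge2\omega_1$, $\;h(z)=Tz_--a\,|\operatorname{Re}(1/z)|\,\big(1+O(\omega_1^2/|z|^2)\big)$.*
3. *If $\beta>0$, then $h=-N(a,T,\beta)$ on $[-i\beta,i\beta]$. Every subharmonic $\psi\le Tz_-$ with $\psi\le-N(a,T,\beta)$ on this segment satisfies $\psi\le h$.*
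4. *If $\beta=0$, then $h-\sqrt{aT}\log|z|$ is harmonic in $|z|<\omega_1$.*

*Proof.* On the imaginary axis, the root is positive for $|\omega|<\beta$ and for $|\omega|>\omega_1$. It is purely imaginary in the two gaps. Thus $h(i\omega)$ vanishes for $|\omega|\ge\omega_1$, is negative in the gaps, and on the middle segment equals

$$-\int_\beta^{\omega_1}\Big(\frac{aT}{\omega^2-\beta^2}-\frac{T^2}4\Big)^{1/2}d\omega .$$

The substitution $\omega=\beta(1+2x/T)$ turns this into $-N$. The maximum principle gives $h\le Tz_-$.

The function $h+\frac T2\operatorname{Re}z$ is even in $\operatorname{Re}z$. Its derivative into the right half-plane is nonnegative on the axis and zero in the gaps. So $h$ is subharmonic, and it is harmonic off the segment and the two rays.

In (3), $\psi-h$ is bounded above, subharmonic off these three slits, and nonpositive on them. Hence $\psi\le h$. Expansion at infinity gives (2), since the series is real and odd and $|\operatorname{Re}z^{-j}|\le j|\operatorname{Re}z|/|z|^{j+1}$ for odd $j$. Expansion at zero gives (4). $\square$

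The next proposition is the central step. It extracts from an arbitrary sequence of controls a single number $c$ to which both Lemma 1 and Lemma 2 apply.

**Proposition 2.** *Along a normalized sequence, let $u\in L_p(0,T)$ satisfy $a_p(u)\le n$. After passing to a subsequence, there are a blow-up limit $U$ and a number $c\ge0$ with the following properties.*

1. *$c\le\mathfrak d(U)\le\liminf a_p(u)/n$.*
2. *For $p'\in\{2,\infty\}$ and $\eta>0$, there are controls $\tilde u$ on $(0,T)$ with $a_{p'}(\tilde u)\le(c+\eta)n$ such that $F_{\tilde u}/F_u$ is holomorphic in $|z|<2$ and has modulus at most $1$ in $|z|\le1$.*

*Proof.* Pass to a subsequence with a blow-up limit $U$. With $K$ as in (13) and a large constant $C_0=C_0(k)$,

$$\psi=\log\big|T^{-C_0}K^kF_u\big|\le(T+1)z_-.\tag{17}$$

On each fixed disc, $\psi=\log|F_u|+o(n)$.

*Step 1: a circle on which $\psi$ is not too small.* For $\operatorname{Re}z>0$, let $\vartheta(z)$ be the angle subtended at $z$ by $[-i,i]$. It is harmonic, and

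$$\sin\vartheta=\frac{2\operatorname{Re}z}{|z^2+1|}.\tag{18}$$

In particular, $\vartheta\ge\operatorname{Re}(1/z)$ for $|z|\ge1$.

Suppose that $\psi\le-4n$ on $[-i,i]$ along a subsequence. Then $\psi\le-4n\vartheta/\pi$ in the right half-plane, and Lemma 1 gives $4/\pi\le1$, which is false. So $\psi\ge-4T$ at some point of the closed unit disc.

By the minimum modulus theorem [16, Ch. I, Theorem 11] and (17), there are an absolute constant $L$ and a radius $r\in(2,3)$ such that

$$\psi\ge-LT\quad\text{on }|z|=r.$$

Let $g=h_{R_0^2/4,\,1,\,0}$. By scaling and Lemma 3(4), on $|z|\le6$ we have $g=\frac{R_0}2\log(|z|/R_0)+c_0R_0+O(1)$, with $c_0$ absolute. Fix $R_0>6$ so large that

$$\max_{|z|\le6}g<-2L-2,\qquad\min_{|z|=6}g-\max_{|z|\le3}g>2L+16.\tag{19}$$

*Step 2: a majorant that is regular at infinity.* Take the function equal to $\psi$ on $|z|\le r$ and to $\max\{\psi,(T+1)g\}$ outside. By (19) it is subharmonic. It vanishes on the imaginary axis beyond $\pm iR_0$, and it is bounded and continuous on the closure of

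$$\Omega=\{\operatorname{Re}z>0,\ |z|>R_0\}.$$

Replace it in $\Omega$ by the bounded harmonic function with the same boundary values, and call the result $\varphi_0$. Then $\varphi_0$ is subharmonic and $\psi\le\varphi_0\le(T+1)z_-$. Moreover, $\varphi_0=\psi$ on $|z|\le r$ and $\varphi_0\ge(T+1)g$ on $|z|\ge r$.

In $\Omega$ the function $-\varphi_0$ is nonnegative and harmonic, and it vanishes on the two rays. It therefore has a sine expansion $\sum_{j\ge1}b_j(R_0/|z|)^j\sin j\alpha$, where $\alpha\in(0,\pi)$ is the angle from the imaginary axis. Positivity and $|\sin j\alpha|\le j\sin\alpha$ give $|b_j|\le jb_1$. With $a_0=b_1R_0\ge0$, it follows that

$$\varphi_0(z)=-a_0\operatorname{Re}(1/z)\big(1+O(R_0/|z|)\big),\qquad\operatorname{Re}z\ge0,\ |z|\ge2R_0.\tag{20}$$

Since $\psi\le\varphi_0$, Lemma 1 on large fixed semicircles shows that $\limsup a_0/n\le\mathfrak d(U)$. Pass to a subsequence on which $a_0/n\to c$. Together with Proposition 1(1) and (10), this proves (1).

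*Step 3: shortening the horizon.* Put $\gamma=-LT-1-\frac T2\max_{|z|\le3}g$, which is positive. By (17) and (19), $\psi-\gamma>\frac T2g$ on $|z|=r$ and $\psi-\gamma<\frac T2g$ on $|z|=6$. Hence

$$\varphi_1=\begin{cases}\psi-\gamma,&|z|\le r,\\ \max\{\psi-\gamma,\tfrac T2g\},&r\le|z|\le6,\\ \tfrac T2g,&|z|\ge6\end{cases}$$

is subharmonic. It is negative on $|z|\le6$ by the maximum principle, so $\varphi_1\le\frac T2z_-$ everywhere. The weight

$$\varphi=(1-4/T)\,\varphi_0+(4/T)\,\varphi_1$$

therefore satisfies $\varphi\le(T-1)z_-$ on $\mathbb C$, and $\varphi\le\psi$ on $|z|\le2$.

*Step 4: synthesis.* For $|z|\ge6$ the second term of $\varphi$ is the fixed function $2g$. By (20) and Lemma 3(2), the first inequality in (11) holds with $c+\eta/2$ in place of $c$, for any sufficiently large fixed $R$. On the left half of that annulus $g\ge z_-/2$, so $\varphi\ge Tz_-/4\ge nz_-/4$.

Lemma 2 now gives $\tilde u$ with $a_{p'}(\tilde u)\le(c+\eta)n$ and

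$$\int_{|z|<2}|F_{\tilde u}/F_u|^2\le e^{-\delta n+o(n)}.$$

A square integrable meromorphic function has no poles. The mean value inequality then gives (2). $\square$

### B. Proof of Theorem 1

Fix $\eta>0$. We claim that there is $\Lambda=\Lambda(k,\eta)$ with the following property. Suppose $T\ge2$, $\Lambda\log T\le n\le T$, $a_p(u)\le n$, and the zeros of $P$ lie in $|z|\le1$. Then some $\tilde u$ on $(0,T)$ satisfies $a_{p'}(\tilde u)\le a_p(u)+\eta n$, with $F_{\tilde u}/F_u$ as in Proposition 2(2). Indeed, counterexamples for $\Lambda=1,2,\dots$ would form a normalized sequence contradicting Proposition 2.

Choose $T_0\ge2$ so that $\Lambda\log x\le x$ for all $x\ge T_0$. Given arbitrary data, put $a=a_p(u)$ and scale with

$$\rho=\max\{\beta,\ \sqrt{a/T},\ T_0/T\}.$$

The claim applies with $n=\max\{a/\rho,\ \Lambda\log(\rho T)\}$. Scaling back gives

$$a_{p'}(\tilde u)\le(1+\eta)a+\eta\Lambda\rho\log(\rho T).$$

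If $\rho=\beta$ or $\rho=T_0/T$, the last term is at most $C\Delta$. If $\rho=\sqrt{a/T}$, it is at most $\eta a+C/T$, because $\Lambda x\log x\le x^2+C$. Renaming $\eta$ proves (7).

We have $F_{\tilde u}=mF_u$, where $m$ is holomorphic near the disc $|z|\le\beta$ and $|m|\le1$ on it. By (3), $X_{\tilde u}(T)=m(A)X_u(T)$. Von Neumann's inequality gives $\|m(A)\|\le1$, which proves (8).

If $P$ and $u$ are real, replacing $\tilde u$ by its real part replaces $m$ by $\frac12\big(m(z)+\overline{m(\bar z)}\big)$, which obeys the same bound.

By (8), $\tilde u$ is admissible whenever $u$ is. Taking infima in (7), in both directions, gives (9). $\square$

### C. Consequences

**Corollary 1.** *Fix $k$. Along any sequence of problems (1), (2) with $J<\infty$ and $a_J/\Delta\to\infty$,*

$$M\sim\frac{4^kk!}{\theta_k}\Big[(2k+1)\,k!^2\,J\Big]^{\frac{k+1}{2k+1}}.\tag{21}$$

*In particular, (21) holds as $\varepsilon\downarrow0$ for fixed $T$, fixed $P$ and any fixed ensemble whose profiles $A^jb$, $j\ge0$, span an infinite dimensional space.*

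*Proof.* Formula (21) is (9) rewritten with (5). For the last assertion we must show that $J$ is finite for $\varepsilon>0$ and tends to infinity as $\varepsilon\downarrow0$.

Let $\phi$ be a smooth approximate identity supported in $(0,T)$ and concentrating at $0$. The control $u=-P(d/dt)\phi$ gives $F_u=P(1-\hat\phi)$, which tends to zero locally uniformly. So $J$ is finite.

If $J$ stayed bounded, a weak limit $u$ would satisfy $F_u(A)b=0$. The entire function $F_u$ is not identically zero. On $|z|\le\beta$ it is a polynomial times a function without zeros. A nonzero polynomial in $A$ would then annihilate $b$, contrary to the hypothesis. $\square$

**Example 1.** Take one controllable system, $X(0)=b$ and $\varepsilon=0$. Then $J=b^\dagger W^{-1}b$, where $W=\int_0^Te^{-tA}bb^\dagger e^{-tA^\dagger}dt$. The minimum-energy control starts at $u(0)=-J$, so its peak is at least $J$. When $J/\Delta$ is large, the least possible peak is $(1+o(1))J/\theta_0$, uniformly in the dimension.

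The initial shape of the optimal pulse is also independent of the system.

**Corollary 2.** *Under the hypotheses of the first assertion of Corollary 1, let $u$ be admissible controls with $\|u\|_\infty/M\to1$. Then*

$$u(t/a_M)/M\to u_k^*(t)\quad\text{in }L_2(0,\tau)\text{ for every }\tau>0.$$

*Proof.* Put $a=a_\infty(u)$, so that $a\sim a_M\sim a_J$. Scale with $\rho=\max\{\beta,\sqrt{a/T}\}$ and take $n=a/\rho$. Since $a/\Delta\to\infty$, this gives a normalized sequence.

Apply Proposition 2 to any subsequence. The controls in its part (2) are admissible, so the asymptotic optimality of $u$ forces $c\ge1$. Hence $1\le\mathfrak d(U)\le a_\infty(U)\le1$, and Proposition 1(3) identifies $U$.

Since $|U_n|\le|U|$ almost everywhere, weak convergence implies strong convergence on bounded intervals. Replacing $a$ by $a_M$ in the time scale does not change the limit. $\square$

For a fixed continuous ensemble, the leading term of $M$ can be written down completely.

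**Corollary 3.** *Let $D$ be a compact interval, with the uniform norm on profiles. Suppose that $A$ and $b$ are continuous, that every pair $(A(s),b(s))$ is controllable, and that the spectrum of $A(s)$ is not constant. For fixed $T$ and $P$, as $\varepsilon\downarrow0$,*

$$M\sim\frac{4^kk!}{\theta_k\,T^{k+1}}\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{2k+2}.$$

*Proof.* Put $n=\log(1/\varepsilon)/\log\log(1/\varepsilon)$, so that $n\log n\sim\log(1/\varepsilon)$. Scale with $\rho=n/T$. The horizon becomes $n$ and the norm bound becomes $\beta'=\beta T/n$. We must show that the scaled rate satisfies $a_M/n\to1$.

*Upper bound.* For $c>1$, take $\varphi=h_{cn,\,n-1,\,0}$. By Lemma 3, Lemma 2 applies with any constant larger than $c$. Moreover, $\varphi\le-(\sqrt c-o(1))\,n\log n$ on $|z|\le2\beta'$. By (12) and the mean value inequality, $|F_{\tilde u}|\le\varepsilon^{\sqrt c-o(1)}$ on $|z|\le\beta'$. By (3) and von Neumann's inequality, $\tilde u$ is admissible. Hence $\limsup a_M/n\le1$.

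*Lower bound.* Suppose that admissible controls satisfy $a_\infty(u)\le cn$ along a sequence, with $c<1$. A nonconstant continuous eigenvalue branch traces a nondegenerate continuum $Z$. By controllability and compactness, $|y^\dagger b(s)|$ is bounded below over all unit left eigenvectors $y$ of all $A(s)$. So (3) gives $|F_u|\le C\varepsilon$ on $Z/\rho$.

The function $\psi$ of (17) is thus at most $-(1-o(1))\,n\log n$ on $Z/\rho$, and at most $n+1$ on the unit disc. Since $Z$ has positive capacity, the harmonic measure of $Z/\rho$ in the unit disc tends to $1$ uniformly on $|z|\le1/n$. Therefore $\psi\le-(1-o(1))\,n\log n$ on $[-i/n,i/n]$.

By (16), $N(c'n,n+1,1/n)\sim\sqrt{c'}\,n\log n$. For $c<c'<1$, Lemma 3(3) gives $\psi\le h_{c'n,\,n+1,\,1/n}$. Lemmas 3(2) and 1 then give $c'\le c$, a contradiction. $\square$

## IV. Amplitude-Limited Control of an Ensemble of Harmonic Oscillators

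We now return to Problem 2 of [1]. In complex notation its two real inputs form one complex input, and it reads as follows.

**Problem 1.** For the ensemble

$$\dot X(t,\omega)=i\omega X(t,\omega)+u(t),\qquad X(0,\omega)=1,\qquad|\omega|\le\beta,$$

minimize the norm of $X(T,\cdot)$ subject to $|u(t)|\le M$.

In this section $M$ is the prescribed amplitude. Let $E(M,T,\beta)$ be the optimal error, either in the uniform norm or in the root mean square norm over the band. It is nonincreasing in $M$ and in $T$. We set $E(M,\infty,\beta)=\inf_TE(M,T,\beta)$. Formula (16) remains meaningful for $T=\infty$, and $N(a,\infty,\beta)=\pi a/(2\beta)$.

**Theorem 3.** *In either norm, as $\min\{MT,\,M/\beta\}\to\infty$ with $0<T\le\infty$,*

$$\log\frac1{E(M,T,\beta)}=(1+o(1))\int_0^\infty\Big(\frac{\theta_0M}{x(1+x/T)}-\beta^2\Big)_+^{1/2}dx.\tag{22}$$

*In particular, $E(M,\infty,\beta)>0$ for all $M,\beta>0$, and*

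$$\log\frac1{E(M,\infty,\beta)}\sim\frac{\pi\theta_0}{2}\,\frac M\beta\qquad\text{as }M/\beta\to\infty.\tag{23}$$

*Proof.* Here $P=1$ and $|X(T,\omega)|=|F_u(i\omega)|$. Put $a=\theta_0M$ and $N=N(a,T,\beta)$. The function (16) increases in $a$ and in $T$, and

$$N(\lambda a,\lambda T,\beta)=\lambda N,\qquad N(\lambda a,T/\lambda,\lambda\beta)=N.\tag{24}$$

We treat the uniform norm first. Scale with $\rho=\max\{\beta,\sqrt{a/T}\}$, keep the same letters for the scaled quantities, and put $n=a$. Then $n\to\infty$, $n\le T$ and $\beta\le1$. If $T>n$, then $\beta=1$. It suffices to treat two cases along subsequences.

*Case 1: $T\le n^2$.* The sequence is normalized. For an absolute constant $c_0>0$,

$$N\ge N(n,n,\beta)=n\int_0^\infty\Big(\frac1{y(1+y)}-\beta^2\Big)_+^{1/2}dy\ge c_0\,n\log(2/\beta).\tag{25}$$

Let $h=h_{n,T,\beta}$ and $\frac12<\lambda<c<1$. By Lemma 3, Lemma 2 applies to $\varphi=\lambda h$ with this $c$. It gives a control with $a_\infty(\tilde u)\le n$, that is, with $|\tilde u|\le M$.

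The gradient of $h$ is at most $T+\sqrt{nT}\,|z^2+\beta^2|^{-1/2}$ in modulus. Hence $h\le-N+O(1)$ within distance $\beta/T^2$ of the segment $[-i\beta,i\beta]$. By (12) and the mean value inequality,

$$|F_{\tilde u}(i\omega)|\le C(T^2/\beta)\,e^{-\lambda N},\qquad|\omega|\le\beta.$$

With (25), this gives $\log(1/E)\ge(\lambda-o(1))N$ for every $\lambda<1$.

For the reverse inequality let $\lambda>1$. Suppose that, along a subsequence, controls with $|u|\le M$ have error at most $e^{-N(\lambda n,T,\beta)}$. Lemma 3(3) gives

$$\log\frac{|F_u|}{1+MT}\le h_{\lambda n,T,\beta}.$$

Lemmas 3(2) and 1 then yield $\lambda\le1$, a contradiction. Hence $\log(1/E)\le N(\lambda n,T,\beta)\le\lambda N$, by (24).

*Case 2: $T>n^2$.* Now $\beta=1$, and both $N$ and $N(n,n^2,1)$ are asymptotic to $\pi n/2$. Case 1 with horizon $n^2$ gives $\log(1/E)\ge(1-o(1))\pi n/2$.

For the reverse inequality we need an estimate that does not involve the horizon. Let $\lambda>1$. Suppose that controls with $|u|\le M$, of arbitrary finite duration, satisfy $|F_u|\le e^{-\lambda\pi n/2}$ on $[-i,i]$.

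Let $\vartheta_*=\arcsin(2/n)$. The region $\{\operatorname{Re}z>0,\ \vartheta(z)>\vartheta_*\}$ is bounded by $[-i,i]$ and an arc of a circle of diameter $n$. On the arc, (18) gives $\operatorname{Re}z=|z^2+1|/n$. Since $|F_u(z)|\le1+M/\operatorname{Re}z$, we have $|(z^2+1)F_u(z)|\le Cn^2$ there. By the maximum principle, throughout the region,

$$|(z^2+1)F_u(z)|\le Cn^2\exp\big[-\tfrac12\lambda n\,(\vartheta(z)-\vartheta_*)\big].$$

Take $z=nw$ with $0<w<1$, so that $\vartheta(z)=2\arctan(1/(nw))$. Any blow-up limit $U$ then satisfies

$$|G_U(w)|\le Cw^{-2}e^{\lambda-\lambda/w}.$$

Thus $\mathfrak d(U)\ge\lambda>1\ge a_\infty(U)$, contradicting Proposition 1(1). This proves (22) in the uniform norm.

*The root mean square norm.* This norm is at most the uniform norm. Conversely, fix $0<\delta<1$ and multiply $u(t)$ by $\sin(\delta\beta t)/(\delta\beta t)$. The amplitude does not increase, and $F_u(i\omega)$ is replaced by its average over $[\omega-\delta\beta,\omega+\delta\beta]$. The Cauchy–Schwarz inequality gives

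$$E_{\rm unif}\big(M,T,(1-\delta)\beta\big)\le\delta^{-1/2}E_{\rm rms}(M,T,\beta).$$

By (24), $N(a,T,(1-\delta)\beta)\le N/(1-\delta)$. Letting $\delta\downarrow0$ proves (22) in this norm as well.

Formula (23) is the case $T=\infty$. It shows that $E(M,\infty,\beta)>0$ for large $M$, and monotonicity extends this to all $M$. $\square$

**Remark 2.** When $\beta^2T/M\to0$, the integral in (22) is asymptotic to $\frac12\sqrt{\theta_0MT}\,\log\big(M/(\beta^2T)\big)$. When $\beta^2T/M\to\infty$, it saturates at the value in (23). Pulses much longer than $M/\beta^2$ therefore give no further gain in the leading exponent. The floor is a property of the continuum, since finitely many oscillators with distinct frequencies can be steered exactly to rest with any positive amplitude.

## V. Conclusion

For time-invariant single-input ensembles steered toward the origin from profiles $P(A)b$, we showed that the minimum amplitude in the high-cost regime is an explicit function of the minimum energy. That function, and the initial shape of the optimal pulse, depend only on the degree of $P$. For harmonic oscillators, the method gives the sharp leading-order tradeoff between amplitude, duration, bandwidth and accuracy, including an error floor that no duration removes.

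Several questions remain. Our compactness argument gives no explicit value for $C(k,\eta)$. With several inputs the scalar depth would have to be replaced by a matrix quantity, and we do not know whether a universal constant survives. For time-varying ensembles the representation (3) is unavailable, so the general question raised in [1] remains open.

## Appendix

We prove Proposition 1. Hardy spaces refer to the right half-plane unless stated otherwise. In part (1) we may assume $\mathfrak d(U)>0$, and we fix a finite $c$ with $0<c\le\mathfrak d(U)$.

### A. The Case $p=2$

Let $Q_c$ be the polynomial part of $w^ke^{c/w}$. Taylor's formula gives

$$r(w):=w^ke^{c/w}-Q_c(w)=\frac1w\int_0^c\frac{(c-y)^k}{k!}\,e^{y/w}dy .$$

This function belongs to $H^2$ of the left half-plane. The substitution $w\mapsto1/w$ and Plancherel's theorem give

$$\frac1{2\pi}\int|r(i\omega)|^2d\omega=\frac{c^{2k+1}}{(2k+1)\,k!^2}.\tag{26}$$

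The function $G_U/(w+1)^{k+1}$ lies in $H^2$. Since $c\le\mathfrak d(U)$, it is divisible by the inner function $e^{-c/w}$. Now write

$$e^{c/w}\hat U=\big(e^{c/w}G_U-Q_c\big)-r .$$

The term in parentheses is in the Smirnov class and is square integrable on the axis. It therefore lies in $H^2$ and is orthogonal to $r$. So $\|U\|_2^2$ is at least the value in (26), that is, $a_2(U)\ge c$. This proves (1).

For any $c>0$, the choice $H=Q_c$ gives $\hat U=-e^{-c/w}r\in H^2$ and $a_2(U)=c$. This proves (2).

### B. An Interpolation Theorem

A function $S$ that is bounded and holomorphic in some half-plane $\operatorname{Re}q>q_0$ is the transfer function of a causal operator. Let $S_{[\ell]}$ be the operator it induces on $L_2(0,\ell)$. The map $S\mapsto S_{[\ell]}$ is multiplicative and sends $1/q$ to $V_\ell$. It vanishes exactly when $e^{\ell q}S$ is bounded in the half-plane. By the Phragmén–Lindelöf principle, this is equivalent to $\limsup_{q\to+\infty}q^{-1}\log|S(q)|\le-\ell$. If $S\in H^\infty$, then $\|S_{[\ell]}\|\le\|S\|_\infty$.

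**Theorem 4 (Sarason [12]).** *Every bounded operator on $L_2(0,\ell)$ that commutes with $V_\ell$ equals $S_{[\ell]}$ for some $S\in H^\infty$ whose supremum norm is the norm of the operator.*

Suppose that $\|S\|_\infty\le1$ and $S_{[1]}=\mathcal T_k$. Since $\|\mathcal T_kf_k\|=\|f_k\|$, multiplication by $S$ preserves the norm of $\hat f_k$, and the output vanishes after time $1$. Hence

$$S=S_k,\qquad|S_k|=1\ \text{ on the imaginary axis}.\tag{27}$$

Such an $S$ exists by Theorem 4, so $S_k$ does not depend on $f_k$. It is meromorphic in $\mathbb C$, and it is not constant because $\mathcal T_k$ is compact and nonzero. This proves the assertions following Definition 2.

### C. The Case $p=\infty$: Parts (1) and (3)

Let $M=\|U\|_\infty$. For $\delta>0$ and $\operatorname{Re}q>0$, put

$$\Gamma_\delta(q)=\int_0^\infty\frac{\operatorname{Re}U(t)\,e^{-\delta t}}{t+q^2}\,dt .$$

Then $|\operatorname{Im}\Gamma_\delta|\le\pi M$. The boundary value of $\operatorname{Im}\Gamma_\delta$ at $i\xi$ is $-\pi\operatorname{sgn}(\xi)\operatorname{Re}U(\xi^2)e^{-\delta\xi^2}$.

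For $q>0$ we have $\Gamma_\delta(q)=\int_0^\infty e^{-q^2w}\operatorname{Re}\hat U(w+\delta)\,dw$. Since $U$ has positive depth, $\hat U$ is bounded on the positive axis. Therefore, as $\delta\downarrow0$,

$$\Gamma_\delta(q)\to\Gamma(q)=-\frac{k!}{q^{2k+2}}+\int_0^\infty e^{-q^2w}\operatorname{Re}G_U(w)\,dw .$$

By Vitali's theorem, the convergence extends locally uniformly to the half-plane. The function $\operatorname{Im}\Gamma$ is the Poisson integral of $-\pi\operatorname{sgn}(\xi)\operatorname{Re}U(\xi^2)$.

Put $\ell=2\sqrt c$. Since $q^2w+c/w\ge\ell q$, the last integral is $O(e^{-\ell'q})$ as $q\to+\infty$, for every $\ell'<\ell$. The function $S=-\tanh(\Gamma/4M)$ is bounded by $1$, because $|\operatorname{Im}\Gamma|/4M\le\pi/4$. It satisfies

$$S_{[\ell]}=\tanh\Big(\frac{k!}{4M}V_\ell^{2k+2}\Big).\tag{28}$$

This contraction is unitarily equivalent to $\tanh(\theta V^{2k+2})$ with $\theta=4^kk!\,c^{k+1}/M$. Hence $\theta\le\theta_k$, which says that $c\le a_\infty(U)$. This proves (1).

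In (3) we take $c=1$, so that $\ell=2$ and $\theta=\theta_k$. By (27), $S(q)=S_k(2q)$. Thus, for almost every $\xi>0$,

$$\operatorname{Re}U(\xi^2)=\frac{4M}\pi\operatorname{Im}\operatorname{artanh}S_k(2i\xi)=M\operatorname{sgn}\operatorname{Im}S_k(2i\xi).$$

Since $|U|\le M$, the imaginary part of $U$ vanishes. This proves (3).

### D. The Case $p=\infty$: Part (2)

Put $c_1=c+\eta/2$, $\ell=2\sqrt{c_1}$ and $M=4^kk!\,c_1^{k+1}/\theta_k$. The operator on the right of (28) then has norm $1$. Theorem 4 gives a function $S$ satisfying (28) with $\|S\|_\infty=1$. By symmetrizing, we may take $S$ real on the positive axis.

The function $\Gamma=-4M\operatorname{artanh}S$ satisfies $|\operatorname{Im}\Gamma|\le\pi M$. For large $\operatorname{Re}q$ it equals $-k!\,q^{-2k-2}+O(e^{-\ell\operatorname{Re}q})$. A holomorphic function with bounded imaginary part grows at most logarithmically in $|q|$ and $1/\operatorname{Re}q$. So $\Gamma$ is the Laplace transform of a real tempered distribution $\gamma_+$ supported in $[0,\infty)$.

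The odd distribution $\gamma(x)=\gamma_+(x)-\gamma_+(-x)$ has Fourier transform $2i\operatorname{Im}\Gamma(i\xi)$, which is bounded by $2\pi M$. On $(-\ell,\ell)$ it equals $-\pi_k$, where

$$\pi_k(x)=\frac{k!\,x^{2k+1}}{(2k+1)!}.$$

Fix $\ell_1\in(2\sqrt c,\ell)$. We make three changes to $\gamma$.

1. Convolve it with a narrow, even, smooth probability density of compact support. This does not increase the bound on the Fourier transform. On $[-\ell_1,\ell_1]$ it changes $\gamma$ by an odd polynomial with arbitrarily small coefficients.
2. Subtract this polynomial multiplied by a fixed even cutoff equal to $1$ on $[-\ell_1,\ell_1]$.
3. Multiply by an even, smooth, compactly supported function equal to $1$ on $[-\ell_1,\ell_1]$ whose Fourier transform has $L_1$ norm close to $2\pi$. A smoothed trapezoid with very long sides has this property.

The result is an odd $\gamma\in C_c^\infty$, equal to $-\pi_k$ on $[-\ell_1,\ell_1]$, such that

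$$U(t)=\frac1\pi\int_0^\infty\gamma(x)\sin(x\sqrt t)\,dx$$

has supremum norm exceeding $M$ by as little as we wish. In particular, we can arrange that $a_\infty(U)<c+\eta$.

Define

$$(\mathcal If)(w)=\frac1{2\sqrt\pi\,w^{3/2}}\int_0^\infty f(x)\,x\,e^{-x^2/4w}dx .$$

Gaussian integrals give $\hat U=\mathcal I\gamma$ and $\mathcal I\pi_j=w^j$ for all $j\ge0$. Thus $G_U=\mathcal I(\gamma+\pi_k)$. Since $\gamma+\pi_k$ vanishes on $[0,\ell_1]$, a change of variable gives

$$e^{c/w}G_U=\mathcal I\gamma_1,\qquad\gamma_1(x)=(\gamma+\pi_k)\big(\sqrt{x^2+4c}\,\big)\quad(x>0).$$

The function $\gamma_1$ vanishes near $0$, and for large $x$ it is a constant multiple of $(x^2+4c)^{k+1/2}$. Hence $\gamma_1=\Pi+\gamma_2$, where $\Pi$ is an odd polynomial of degree $2k+1$. The remainder $\gamma_2$ extends to a smooth odd function, given near infinity by a convergent series in $x^{-1},x^{-3},\dots$.

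The improper integral

$$v(t)=\frac1\pi\int_0^\infty\gamma_2(x)\sin(x\sqrt t)\,dx$$

has uniformly bounded partial integrals, so $v$ is bounded and $\hat v=\mathcal I\gamma_2$. Repeated integration by parts shows that $v$ decays faster than any power of $t$. With $Q=\mathcal I\Pi$, a polynomial of degree $k$, we have

$$G_U=e^{-c/w}(Q+\hat v).$$

It remains to truncate $v$. Removing a tail $v_1$ changes $U$ by $v_1+u_1*v_1$, where $\hat u_1=e^{-c/w}-1$. The function $u_1(t)=-\sqrt{c/t}\,J_1(2\sqrt{ct})$, with $J_1$ the Bessel function, is bounded by $c$. The change is therefore at most $\|v_1\|_\infty+c\|v_1\|_1$ in the supremum norm. For a sufficiently distant tail, $a_\infty(U)\le c+\eta$ still holds. $\square$
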